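\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}\newcommand{\cE}{\mathcal E}\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}\newcommand{\cO}{\mathcal O}\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}\newcommand{\cT}{\mathcal T}\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{On the global exact controllability of micropolar fluids\\ by a torque alone or a force alone}
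\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the incompressible micropolar system in a smooth bounded domain of dimension $2$ or $3$, with homogeneous Dirichlet conditions on the whole boundary. We prove that every admissible $H^1$ initial state can be driven exactly to every strong trajectory, in any positive time, by a control which is supported in an arbitrary open set and acts in only one of the two equations. Either equation may be chosen, and no smallness is required.
\end{abstract}

\tableofcontents

\section*{Introduction}

Let $\Omega$ be a bounded connected open subset of $\R^d$, $d\in\{2,3\}$, with $C^\infty$ boundary. Let $\cO\subset\Omega$ be a nonempty open set and let $T>0$. The velocity $y\in\R^d$ and the angular velocity $\omega\in\R^{2d-3}$ of a micropolar fluid (see \cite{L}), subject to a force $u$ and a torque $v$ in $\cO$, satisfy
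\begin{equation}\label{system}
\left\{\begin{array}{ll}
y_t-\nu_1\Delta y+(y\cdot\nabla)y+\nabla p=\kappa\curl\omega+1_{\cO}u&\text{in }Q,\\
\omega_t-\nu_2\Delta\omega-\nu_3\nabla\dv\omega+\gamma\omega+(y\cdot\nabla)\omega=\kappa\curl y+1_{\cO}v&\text{in }Q,\\
\dv y=0&\text{in }Q,\\
y=0,\quad\omega=0&\text{on }\Sigma,\\
y(0,\cdot)=y_0,\quad\omega(0,\cdot)=\omega_0&\text{in }\Omega.
\end{array}\right.
\end{equation}
Here $Q=(0,T)\times\Omega$, $\Sigma=(0,T)\times\partial\Omega$, and the constants satisfy
$$\nu_1,\nu_2>0,\qquad\nu_3\ge0,\qquad\gamma\in\R,\qquad\kappa\neq0.$$
When $d=2$ we identify $y$ with $(y_1,y_2,0)$ and $\omega$ with $(0,0,\omega)$, both independent of $x_3$. Thus $\curl$ and $\times$ always have their three-dimensional meaning. The state $U=(y,\omega)$ lives in
$$\cV=\{y\in H^1_0(\Omega)^d:\ \dv y=0\}\times H^1_0(\Omega)^{2d-3}.$$
A solution is \emph{strong} on an interval $I$ if it belongs to
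$$E(I)=C(\overline I;\cV)\cap L^2(I;H^2(\Omega))\cap H^1(I;L^2(\Omega)),$$
which carries the sum of the three norms. Strong solutions are unique. A \emph{trajectory} is a strong solution $\overline U=(\overline y,\overline\omega)$ on $(0,T)$ with $u=v=0$ and any initial state.

Guerrero and Cornilleau \cite{GC} asked whether one of the two controls is enough to reach a trajectory from nearby initial states. We show that either control is enough, for every trajectory and every initial state in $\cV$.

\begin{theorem}\label{Torque}
Let $(y_0,\omega_0)\in\cV$ and let $\overline U$ be a trajectory. There is a continuous function $v$ with compact support in $(0,T)\times\cO$ such that \eqref{system}, with control $(0,v)$, has a strong solution on $(0,T)$ which coincides with $\overline U$ near $t=T$.
\end{theorem}

\begin{theorem}\label{Force}
The same statement holds with a control $(u,0)$, where $u$ is continuous with compact support in $(0,T)\times\cO$.
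\end{theorem}

Both proofs go through the following density result.

\begin{theorem}\label{Approx}
Let $U_0,U_1\in\cV$ and $\varepsilon>0$. There is a control in $C_c^\infty((0,T)\times\cO)$ such that \eqref{system} has a strong solution on $(0,T)$ with $U(0)=U_0$ and $\|U(T)-U_1\|_{H^1}<\varepsilon$. It can be taken of the form $(0,v)$, and also of the form $(u,0)$.
\end{theorem}

The earlier exact controllability results for \eqref{system} that we know of are local. Fern\'andez-Cara and Guerrero \cite{FCG} used both controls. With one control, and for $\nu_1=\nu_2=\nu_3=\kappa=1$, $\gamma=0$, two cases are settled in \cite{GC}: the torque when $d=3$ and $\overline y=0$, and the force when $d=2$ and $\overline U=0$.

For the Navier--Stokes equations, Coron and Lissy \cite{CL} used the nonlinearity to replace missing controls near rest. Small-time global controllability was proved under slip conditions in \cite{CMS}. Under the no-slip condition it was obtained very recently by Huang, Liu and Zhuo \cite{HLZ} and by Liao, L\"u, Wang and Zhang \cite{LLWZ}; see also \cite{HLZZ}. In our problem a second field has to be controlled, and one of the two equations receives no control at all.

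\begin{remark}
Theorem \ref{Force} has no linear counterpart. It is shown in \cite[Remark 2]{GC} that, in a ball of $\R^3$, the system linearized at rest is not approximately controllable by a force. The obstruction comes from gradient modes of $\omega$, which $\curl y$ does not excite.
\end{remark}

\begin{remark}
Consider two uncontrolled Leray--Hopf solutions, satisfying the energy inequality from almost every time. At almost every time both belong to $\cV$, and both are then strong for a while. Theorems \ref{Torque} and \ref{Force}, applied on such an interval, join the first solution to the second. We do not estimate the cost of the controls. When $d=3$ we use all three components of the active control.
\end{remark}

Our strategy is to control the system first by a force and a torque which both have \emph{zero mean in space}. This class is the natural one, because the convective terms are divergences: oscillations inside $\cO$ can imitate a missing control only if its mean vanishes. We then construct these oscillations.

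Several ideas come from earlier work. The use of the mean drift of oscillating potential flows to carry fluid through the control region is due to \cite{HLZ}. Forces are transported as one-forms in \cite{HLZ,LLWZ}. Exact controllability is deduced from superlinear corrections on shrinking intervals in \cite{LLWZ,HLZZ}, and Section \ref{sec:exact} follows the pattern of \cite{HLZZ}, where a Carleman estimate yields a stress which is then imitated by waves. The replacement of a control by a quadratic mean goes back to \cite{AS}, and the decomposition \eqref{nash} is of the kind used in \cite{DS}.

The proofs below do not rely on the results of \cite{HLZ,LLWZ,HLZZ}, and they involve no boundary layer. We build the drift from multipoles which are exponentially small at a fixed distance (Lemma \ref{multipole}). We then show that solutions depend on a drift only through its flow (Proposition \ref{stab}). The production of all zero-mean torques by a force (paragraphs \ref{sec:force} and \ref{sec:elim}) is specific to the micropolar coupling.

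Section \ref{sec:est} contains two estimates for adjoint systems. Theorem \ref{Approx} is proved in Section \ref{sec:approx}, and Theorems \ref{Torque} and \ref{Force} in Section \ref{sec:exact}. Classical tools are gathered in the appendix.

\section{Estimates for two adjoint systems}\label{sec:est}

\subsection{Statement of the estimates}

We fix concentric open balls $B_0\Subset B_1\Subset B\Subset\cO$. We write $\langle\cdot,\cdot\rangle$ for the integral over $\Omega$ of a scalar product, $(\dv M)_i=\sum_j\partial_jM_{ij}$, and $[A,A']=(A\cdot\nabla)A'-(A'\cdot\nabla)A$. We set $L=-\nu_2\Delta-\nu_3\nabla\dv+\gamma$ and
$$\cA U=(-\nu_1\Delta y-\kappa\curl\omega,\ L\omega-\kappa\curl y),\qquad\cN(U,U')=(y\cdot\nabla)U'.$$
The operator $\cA$ is formally symmetric. The sign $\equiv$ means equality up to a term $(\nabla p,0)$. In all the evolution problems below, the unknown pair vanishes on $\partial\Omega$ and its first component is divergence free. With a general source $F=(f,g)$, system \eqref{system} reads
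\begin{equation}\label{abstract}
U_t+\cA U+\cN(U,U)\equiv F.
\end{equation}

Let $\overline U$ be a trajectory. It is smooth on $[T/2,T]\times\overline\Omega$. The linearized operator is
$$\cL X=X_t+\cA X+\cN(\overline U,X)+\cN(X,\overline U),$$
and the adjoint system for $\Phi=(\varphi,\psi)$ is
\begin{equation}\label{adjoint}
-\Phi_t+\cA\Phi-(\overline y\cdot\nabla)\Phi-\Big(\sum_j\overline y_j\nabla\varphi_j+\sum_j\overline\omega_j\nabla\psi_j,\ 0\Big)\equiv0.
\end{equation}
In the first estimate only the gradient is observed. This corresponds to controls of zero mean.

\begin{proposition}\label{obs}
There are $h_0,C>0$ such that, if $I=(t_0,t_0+h)\subset(T/2,T)$ and $h\le h_0$, every solution of \eqref{adjoint} which is smooth on $\overline I\times\overline\Omega$ satisfies
$$\|\Phi(t_0)\|_{L^2(\Omega)}\le e^{C/h^4}\|\nabla\Phi\|_{L^2(I\times B_0)}.$$
\end{proposition}

For the second estimate, let $K\subset\Omega$ be a closed ball and let $\theta\in C_c^\infty(\Omega\setminus K)$ satisfy $\int\theta=1$. We put
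$$f^\circ=f-\theta\int_\Omega f,\qquad\widetilde\varphi=\varphi-\int_\Omega\theta\varphi .$$
Then $f^\circ$ has zero mean and $\langle f^\circ,\varphi\rangle=\langle f,\widetilde\varphi\rangle$. A \emph{drift} is a smooth divergence-free field $Y$ with compact support contained in $(0,T)\times K$. Let $\Psi_t$ be its flow, with $\Psi_0=\mathrm{id}$. We define
$$\cD\Phi=\big([Y,\widetilde\varphi],\ (Y\cdot\nabla)\psi\big),\qquad
\cT(t)\Phi=\big(\varphi-\widetilde\varphi+(D\Psi_t\,\widetilde\varphi)\circ\Psi_t^{-1},\ \psi\circ\Psi_t^{-1}\big).$$
The operator $\cT(t)$ does not change $\Phi$ outside $K$, and it preserves the condition $\dv\varphi=0$. Its inverse is given by the same formula with $\Psi_t^{-1}$ in place of $\Psi_t$. Since $\Psi_t$ preserves volume, the norms of $\cT^{\pm1}$ on $W^{j,r}$, $j\le2$, are bounded in terms of $\|\Psi_t\|_{C^3(K)}$. Moreover $\partial_t\cT=-\cD\cT$. For $X=(z,\omega)$, the adjoints are
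\begin{equation}\label{adjoints}
-\cD^*X\equiv\big((\curl z\times Y)^\circ,\ (Y\cdot\nabla)\omega\big),\qquad
\cT^*X=\big(z+(D\Psi_t^{T}\,z\circ\Psi_t-z)^\circ,\ \omega\circ\Psi_t\big).
\end{equation}

Let $q=6/5$. We denote by $\cW$ the reflexive space of pairs
$$\Theta\in L^q(0,T;W^{2,q}(\Omega))\cap W^{1,q}(0,T;L^q(\Omega))$$
which vanish on $\Sigma$ and at $t=T$, and whose first component is divergence free. Since $d+2\le5$, the parabolic Sobolev embeddings \cite[Chapter II]{LSU} show that
\begin{equation}\label{embed}
\Theta\mapsto(\Theta,\nabla\Theta)\quad\text{is compact from $\cW$ into }L^2(Q)\times L^{3/2}(Q).
\end{equation}

\begin{proposition}\label{maxreg}
Let $Y$ be a drift with $\sup_t\|\Psi_t\|_{C^3(K)}\le M$. Let $\cB(t):W_0^{1,3/2}\to L^q$ be measurable in $t$, with norm at most $M$. Let $H\in L^q(Q)$ vanish for $t>\tau$, where $\tau\le T$. Then the equation
\begin{equation}\label{dual}
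-\Phi_t-\cD\Phi+\cA\Phi+\cB\Phi\equiv H
\end{equation}
has a unique solution $\Phi\in\cW$. It vanishes for $t>\tau$, and
$$\|\cT^{-1}\Phi\|_{\cW}\le C\|H\|_{L^q(Q)},$$
where $C$ is independent of $\tau$ and depends on $Y$ and $\cB$ only through $M$.
\end{proposition}

The point is that $C$ does not depend on the size of $Y$.

\subsection{Proof of Proposition \ref{obs}}

By \cite{FI} there is $\eta\in C^\infty(\overline\Omega)$, positive in $\Omega$ and zero on $\partial\Omega$, with $\nabla\eta\ne0$ in $\overline\Omega\setminus B_0$. With $\lambda$ given by Lemma \ref{carleman}, we set
\begin{equation}\label{weights}
\alpha(x)=e^{2\lambda\|\eta\|_\infty}-e^{\lambda\eta(x)},\qquad\ell(t)=\frac{(t-t_0)(t_0+h-t)}h,\qquad s(t)=\ell(t)^{-4}.
\end{equation}
Let $\alpha^*$ be the maximum of $\alpha$, attained on $\partial\Omega$. We have $s\ge h^{-4}$, $|s'|\le4s^{5/4}$ and $|s''|\lesssim s^{3/2}$. The constants implied by $\lesssim$ do not depend on $I$. Put
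$$Z=(\curl\varphi,\curl\psi,\dv\psi),\quad J=\iint_{I\times\Omega}e^{-2s\alpha}(s^3|Z|^2+s|\nabla Z|^2),\quad J_0=\iint_{I\times B_0}|\nabla\Phi|^2.$$

\subsubsection{Estimate of $Z$ and $\nabla\Phi$}

We take the curl of both equations in \eqref{adjoint} and the divergence of the second one. Recall that $\curl(a\nabla b)=\nabla a\times\nabla b$. Each component $z$ of $Z$ therefore satisfies
$$|z_t+\nu\Delta z|\lesssim|\nabla Z|+|\nabla\Phi|$$
for some $\nu\in\{\nu_1,\nu_2,\nu_2+\nu_3\}$. For small $h$, Lemma \ref{carleman} gives
$$J\lesssim\iint e^{-2s\alpha}|\nabla\Phi|^2+J_0+J_\partial,\qquad
J_\partial=\iint_{I\times\partial\Omega}e^{-2s\alpha^*}(s|\nabla Z|^2+s^{-1}|Z_t|^2).$$
Let $c(t)$ be the mean of $\Phi(t)$ over $B_0$. The function $\Phi-c$ has no tangential gradient on $\partial\Omega$, and $|\Delta\Phi|\lesssim|\nabla Z|$. Lemma \ref{carleman} with $\epsilon=0$ and Poincar\'e's inequality in $B_0$ yield
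$$\iint e^{-2s\alpha}s|\nabla\Phi|^2\lesssim\iint e^{-2s\alpha}|\nabla Z|^2+J_0.$$
Hence $J\lesssim J_0+J_\partial$ for small $h$.

\subsubsection{Estimate of the boundary terms}

Since $\Phi$ vanishes on $\partial\Omega$, we have $\|\nabla\Phi\|_{L^2}=\|Z\|_{L^2}$. Thus
\begin{equation}\label{lower}
\int_Ie^{-2s\alpha^*}s^3\|\Phi\|_{H^1}^2\lesssim J.
\end{equation}
The equation gives $\|\Phi_t\|_{H^j}\lesssim\|\Phi\|_{H^{j+2}}$. We use the trace inequality $\|w\|^2_{L^2(\partial\Omega)}\lesssim\|w\|_{L^2}\|w\|_{H^1}$, and then \eqref{smoothing} with $\delta=\ell(t)^5=s^{-5/4}$:
$$\int_{\partial\Omega}(s|\nabla Z|^2+s^{-1}|Z_t|^2)\lesssim s\|\Phi\|_{H^2}\|\Phi\|_{H^3}+s^{-1}\|\Phi\|_{H^3}\|\Phi\|_{H^4}\lesssim s^{23/8}\|\Phi(t+\ell(t)^5)\|_{H^1}^2.$$
For small $h$, the map $t\mapsto t+\ell(t)^5$ is a diffeomorphism of $I$ with derivative in $[1/2,2]$. It changes $s$ by a bounded amount. By \eqref{lower} we get $J_\partial\lesssim h^{1/2}J$, and so $J\lesssim J_0$. We conclude by restricting \eqref{lower} to the middle third of $I$ and using the energy estimate $\|\Phi(t_0)\|_{L^2}\lesssim\|\Phi(t)\|_{L^2}$. \qed

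\subsection{Proof of Proposition \ref{maxreg}}

For a fixed drift, \eqref{dual} is a lower order perturbation of the Stokes and Lam\'e systems. Existence and uniqueness, and hence the vanishing for $t>\tau$, follow from Lemma \ref{Lq}(a). We now prove the uniform bound.

Fix $t_*\in(0,T)$. All norms below are $L^q$ in time on $(t_*,T)$, and we only indicate the space norm. For $\varepsilon>0$ and $C_\varepsilon$ large enough, put
$$\mathsf e=\|H\|_{L^q}+\varepsilon\|\Phi\|_{W^{2,q}}+C_\varepsilon\|\Phi\|_{L^q}.$$
By compactness, $\mathsf e$ dominates $\|\Phi\|_{W^{1,3/2}}$ and $\|\nabla\Phi\|_{L^q(\partial\Omega)}$. Let $P$ be the Leray projector. We can write \eqref{dual} as
\begin{equation}\label{dual2}
-\varphi_t-[Y,\widetilde\varphi]-\nu_1\Delta\varphi+\nabla\pi=H_1,\qquad-\psi_t-(Y\cdot\nabla)\psi+L\psi=H_2,
\end{equation}
with $PH_1=H_1$ and $\|(H_1,H_2)\|_{L^q}\lesssim\mathsf e$. The implied constants do not depend on $\varepsilon$ or $t_*$.

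\subsubsection{Estimate of the pressure}

The field $[Y,\widetilde\varphi]$ is divergence free with compact support. Therefore $\nabla\pi=\nu_1(I-P)\Delta\varphi$, and the drift does not appear in this formula. Let $a$ be smooth and supported in a fixed open set $\Omega'\Subset\Omega$, and write $(I-P)a=\nabla w$. Near $\partial\Omega$ the function $w$ is harmonic with zero Neumann data, so $\|\nabla w\|_{L^\infty(\partial\Omega)}\lesssim\|a\|_{L^6}$. With $n$ the outward normal,
$$\langle\nabla\pi,a\rangle=-\nu_1\langle\curl\curl\varphi,\nabla w\rangle=-\nu_1\int_{\partial\Omega}(n\times\curl\varphi)\cdot\nabla w.$$
Hence $\|\nabla\pi\|_{L^q(\Omega')}\lesssim\mathsf e$. Since $Y=0$ on $\supp\theta$, equation \eqref{dual2} then shows that $\frac d{dt}\int\theta\varphi$ has norm $\lesssim\mathsf e$.

\subsubsection{Estimate near the drift}

Let $B'$ be an open ball concentric with $K$, with $K\subset B'\Subset\Omega$. Let $\chi\in C_c^\infty(\Omega)$ equal $1$ on $B'$. By the previous step,
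$$\|(-\partial_t-[Y,\cdot\,]-\nu_1\Delta)(\chi\widetilde\varphi)\|_{L^q}+\|(-\partial_t-Y\cdot\nabla+L)(\chi\psi)\|_{L^q}\lesssim\mathsf e.$$
We pass to the unknowns $(D\Psi_t)^{-1}(\chi\widetilde\varphi)\circ\Psi_t$ and $(\chi\psi)\circ\Psi_t$. This removes the terms containing $Y$. We obtain two backward parabolic systems on $\R^d$, with principal symbols
$$\nu_1|\xi'|^2I\qquad\text{and}\qquad\nu_2|\xi'|^2I+\nu_3\,\xi'\otimes\xi',\qquad\text{where }\xi'=(D\Psi_t)^{-T}\xi.$$
Their ellipticity constants, the size of their coefficients and the Lipschitz norm in $x$ of their leading coefficients are controlled by $M$. Lemma \ref{Lq}(b) requires no regularity in time, and it gives $\|\Phi\|_{W^{2,q}(B')}\lesssim\mathsf e$. By \eqref{dual2} we also have $\|\Phi_t\|_{L^q(B'\setminus K)}\lesssim\mathsf e$.

\subsubsection{Estimate away from the drift}

Let $\chi_1\in C_c^\infty(B')$ equal $1$ near $K$. Let $\mathfrak B$ be the Bogovskii right inverse of the divergence in $B'\setminus K$ (see \cite[Section III.3]{Ga}). The pair
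$$(1-\chi_1)\Phi+(\mathfrak B(\nabla\chi_1\cdot\varphi),0)$$
vanishes on $K$, equals $\Phi$ outside $B'$, and has a divergence-free first component. By the previous steps it solves the Stokes and Lam\'e systems without drift, with pressure $\pi$ and with a source of norm $\lesssim\mathsf e$. Lemma \ref{Lq}(a) now gives $\|\Phi\|_{W^{2,q}(\Omega)}\lesssim\mathsf e$.

We choose $\varepsilon$ small and set $\Theta=\cT^{-1}\Phi$. Since $\cT\Theta_t=\Phi_t+\cD\Phi$, we obtain
$$\|\Theta\|_{W^{2,q}}+\|\Theta_t\|_{L^q}\lesssim\|H\|_{L^q}+\|\Theta\|_{L^q}.$$
In particular $\|\Theta(t_*)\|^q_{L^q(\Omega)}\lesssim\|H\|^q_{L^q(Q)}+\int_{t_*}^T\|\Theta\|_{L^q(\Omega)}^q$ for every $t_*$. Gronwall's lemma ends the proof. \qed

\section{Proof of Theorem \ref{Approx}}\label{sec:approx}

We fix $T_1<T$ so close to $T$ that the uncontrolled solution issued from $U_1$ at time $T_1$ is strong up to time $T$ and ends within $\varepsilon/2$ of $U_1$. In this section all solutions start from $U_0$. All sources vanish for $t>T_1$, and all drifts have compact support in $(0,T_1)$ with respect to time.

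\subsection{Stability with respect to the drift}

Given a drift $Y$, we consider the following system for $X=(z,\omega)$:
\begin{equation}\label{drift}
X_t+\cA X+\cN(X,X)-\cD^*X\equiv F.
\end{equation}
It is related to \eqref{abstract} as follows. For $y=z+Y$,
$$(y\cdot\nabla)y-(z\cdot\nabla)z=\curl z\times Y+\curl Y\times y+\nabla(z\cdot Y+|Y|^2/2).$$
The left-hand side and the gradient both have zero mean. The sum of the two vector products is therefore unchanged by the operation $^\circ$. For a field $Y'$ with compact support, put
$$\cS(Y')=\Big(\big(Y'_t-\nu_1\Delta Y'+\curl Y'\times(z+Y)\big)^\circ,\ -\kappa\curl Y'\Big).$$
By \eqref{adjoints},
\begin{equation}\label{change}
X\text{ solves \eqref{drift} with source }F\iff X+(Y,0)\text{ solves \eqref{abstract} with source }F+\cS(Y).
\end{equation}
The expression $\cS(Y')$ is linear in $Y'$ and has zero mean. Moreover $\cS(\nabla\varpi)\equiv0$ if $\varpi$ has compact support.

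\begin{proposition}\label{stab}
Let $X$ be a strong solution of \eqref{drift} on $(0,T)$, with drift $Y$ and source $F\in L^2(Q)$. Let $Y_n$ be drifts, for the same $K$ and $\theta$. Let $F_n\in L^2(Q)$, and let $\cE_n(t):H^1\to L^2$ be linear operators, bounded in $t$ for each $n$ and zero for $t>T_1$. Assume that:
\begin{itemize}
\item[(i)] the flows $\Psi^n_t$ are bounded in $C^3(K)$, uniformly in $t$ and $n$, and $\|\Psi_t^n-\Psi_t\|_{C^1(K)}\to0$ in measure on $(0,T)$;
\item[(ii)] $\langle\cE_ne,\Phi\rangle=\langle e,\cE_n^*\Phi\rangle$ for $e\in\cV$, where $\cE_n^*(t):W_0^{1,3/2}\to L^q$ is bounded uniformly in $t$ and $n$;
\item[(iii)] $\cT_n^*(F_n+\cE_nX)\to\cT^*F$ in $\cW'$.
\end{itemize}
Then, for large $n$, system \eqref{drift} with drift $Y_n$ and source $F_n+\cE_nX_n$ has a strong solution $X_n$ on $(0,T)$, and $X_n(T)\to X(T)$ in $\cV$.
\end{proposition}

\begin{proof}
Let $X_n$ be the maximal strong solution, let $\tau$ be smaller than its existence time, and put $e=X_n-X$. Let $\Theta\in\cW$ vanish for $t>\tau$. We test the equation of $X_n$ with $\Phi=\cT_n\Theta$ and that of $X$ with $\cT\Theta$, and we subtract. Since $\Phi_t+\cD_n\Phi=\cT_n\Theta_t$, we find
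\begin{equation}\label{difference}
\int_0^\tau\langle e,-\Phi_t-\cD_n\Phi+\cA\Phi+\cB_n\Phi\rangle=-\int_0^\tau\langle\cN(e,e),\Phi\rangle+R_n(\Theta).
\end{equation}
Here $\cB_n$ is the adjoint of $e\mapsto\cN(X,e)+\cN(e,X)-\cE_ne$, with the derivatives moved onto $\Phi$, and
$$R_n(\Theta)=\int_0^T\langle\cT_n^*(F_n+\cE_nX)-\cT^*F,\Theta\rangle+\langle(\cT_n-\cT)^*X,\Theta_t\rangle-\langle(\cT_n-\cT)^*(\cA X+\cN(X,X)),\Theta\rangle .$$
By (i) and \eqref{adjoints}, $(\cT_n-\cT)^*$ tends to zero strongly on $L^6(Q)$ and on $L^2(Q)$. Together with (iii) and \eqref{embed}, this gives $R_n\to0$ in $\cW'$.

Since $X\in L^\infty(0,T;L^6)$, the operators $\cB_n:W_0^{1,3/2}\to L^q$ are uniformly bounded. Also
$$|\langle\cN(e,e),\Phi\rangle|\le\|e\|_{L^6}^2\|\nabla\Phi\|_{L^{3/2}}.$$
We take for $\Phi$ in \eqref{difference} the solution given by Proposition \ref{maxreg}, with $H$ arbitrary. This yields
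$$\|e\|_{L^6((0,\tau)\times\Omega)}\le C\|e\|^2_{L^6((0,\tau)\times\Omega)}+C\|R_n\|_{\cW'},$$
with $C$ independent of $n$ and $\tau$. By continuity in $\tau$, the left-hand side stays below $2C\|R_n\|_{\cW'}$ for large $n$. By Lemma \ref{classical}(a), $X_n$ is then strong on $(0,T)$, and $X_n\to X$ in $L^6(Q)$. Lemma \ref{classical}(b) on $(T_1,T)$ concludes the proof.
\end{proof}

To check (iii), note that a sequence tends to zero in $\cW'$ in each of the following cases: it tends to zero in $L^2(Q)$; its time primitives from $0$ tend to zero uniformly; it is the divergence of a sequence which tends to zero weakly in $L^3(Q)$. The first and last cases follow from \eqref{embed}.

\subsection{Rotations produced by multipoles}

Let $b:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,3]$ and to $0$ on $[4,\infty)$. Let $e$ be a unit vector, with $e=e_3$ if $d=2$, and put
$$V(x)=b(|x|)\,e\times x.$$
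We approximate the flow of $V$ by flows which are almost potential outside the ball of radius $2$.

\begin{lemma}\label{multipole}
There is an absolute constant $R>4$ with the following property. For every $\sigma\in C_c^\infty(0,T_1)$ there are smooth divergence-free fields
$$Y_n=\nabla\varpi_n+Y_n'+Y_n'',$$
where $\varpi_n,Y_n',Y_n''$ are smooth with compact support contained in $(0,T_1)\times\{|x|\le R+1\}$, such that:
\begin{itemize}
\item[(a)] $Y_n'$ is supported in $\{|x|<2\}$ and $Y_n''$ in $\{|x|\ge R\}$;
\item[(b)] $Y_n$ and $Y_n''$ tend to zero in $C^2([0,T]\times\{|x|\ge R\})$;
\item[(c)] the flow of $Y_n$ tends to that of $\sigma V$ in $C([0,T];C^3)$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{The drift of one multipole.} For $k\ge2$, consider the harmonic functions on $\R^d\setminus\{0\}$ which are homogeneous of degree $2-d-k$. Let $(h_l)$ be a basis of this space, orthonormal in $L^2(S^{d-1})$. The operator $R_e=(e\times x)\cdot\nabla$ acts on the space and is skew-symmetric. We claim that
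\begin{equation}\label{bracket}
V^k:=\sum_l[\nabla h_l,\nabla R_eh_l]=-c_k|x|^{-2k-2d}\,e\times x,\qquad\text{with }\inf_{k\ge2}c_k>0.
\end{equation}
The field $V^k$ does not depend on the basis, and it is homogeneous of degree $1-2k-2d$. If $d=2$, it is invariant under rotations and divergence free, so its radial component vanishes. If $d=3$, it is linear in $e$ and equivariant under rotations of $(e,x)$. It is therefore a combination of $e$, $(e\cdot x)x$ and $e\times x$ with radial coefficients. As it is odd in $x$, only the last term is present. This proves the form of \eqref{bracket}.

Next, the skew-symmetry of $R_e$ and the identity $R_e\nabla h=\nabla R_eh+e\times\nabla h$ give
$$V^k\cdot(e\times x)=2\sum_l\nabla h_l\cdot R_e\nabla R_eh_l=2\sum_l\nabla h_l\cdot(\nabla R_e^2h_l+e\times\nabla R_eh_l).$$
We take $|x|=1$ and sum over $e\in\{e_1,e_2,e_3\}$; if $d=2$ we keep only $e_3$. Put $\mu=k(k+d-2)\ge4$ and $\Pi=\sum_l|\nabla h_l|^2$. Then $\Pi\ge\sum_lh_l^2\ge1/(4\pi)$. Since $\sum_eR_e^2=-\mu$, we have $\sum_{e,l}|\nabla R_eh_l|^2=\mu\Pi$. The Cauchy--Schwarz inequality gives $(d-1)c_k\ge2(\mu-\sqrt{3\mu})\Pi$, which proves \eqref{bracket}.

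\emph{Superposition.} The function $\beta(w)=b(w^{-1/2})$ is smooth on $[0,1]$ and vanishes on $[0,1/16]$. Its Bernstein polynomials are
$$\beta_n(w)=\sum_{j=0}^n\beta(j/n)\binom njw^j(1-w)^{n-j}=\sum_{n/16\le j\le n}a_{n,j}w^j,\qquad\text{with }\sum_j|a_{n,j}|\le3^n.$$
They converge to $\beta$ in $C^4([0,1])$ (see \cite[Section 1.8]{Lo}). What matters is that they contain no low power of $w$.

Let $\chi$ be a radial cutoff, equal to $1$ on $\{1\le|x|\le R\}$ and supported in $\{1/2<|x|<R+1\}$. For $h$ harmonic of degree $2-d-k$, the field
$$\widehat h=-k^{-1}\dv\big(\chi\,(\nabla h\otimes x-x\otimes\nabla h)\big)$$
is divergence free, and it equals $\nabla h$ on $\{1\le|x|\le R\}$. Let $\sigma_1\in C_c^\infty(0,T_1)$ equal $1$ on $\supp\sigma$. For large $n$, we list as $(A_i,A_i')$ all the pairs
$$\Big(-\sigma\,\frac{a_{n,k+d}}{c_k}\,\widehat{h_l},\ \ \sigma_1\widehat{R_eh_l}\Big),\qquad n/16\le k+d\le n,$$
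where $h_l$ runs through the basis of degree $2-d-k$. By \eqref{bracket}, $\sum_i[A_i,A_i']=\sigma V_n$, where $V_n$ is divergence free and
$$V_n=\beta_n(|x|^{-2})\,e\times x\qquad\text{for }1\le|x|\le R.$$
Let $\chi_0$ be radial, equal to $1$ for $|x|\le1$ and supported in $\{|x|<2\}$. The field $S=\sigma\chi_0(V-V_n)$ is divergence free, because $V-V_n$ is tangent to spheres on $\supp\nabla\chi_0$. We define
$$Y_n=S+\sum_i\sqrt{2iN}\,\big(\cos(iNt)A_i+\sin(iNt)A_i'\big).$$
Let $\varpi_n$ be given by the same oscillating sum, with $\chi h$ in place of each $\widehat h$. Then $Y_n-\nabla\varpi_n$ splits into two parts $Y_n'$ and $Y_n''$ as in (a).

\emph{Choice of $N$ and $R$.} Derivatives of fixed order of the $h_l$ on the unit sphere grow polynomially in $k$. Hence there is an absolute constant $C_0$ such that the following holds for each fixed $R$ and all large $n$. The number of pairs and the $C^6$ norms of $A_i,A_i',S$ are at most $C_0^n$. On $\{|x|\ge R\}$, the $C^6$ norms of $A_i,A_i'$ and of the corresponding potentials are at most $C_0^nR^{-n/16}$.

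We take $N=C_0^{(a+1)n}$, with $a$ given by Lemma \ref{average}. On $\{|x|\ge R\}$, the $C^2$ norms of $Y_n,Y_n''$ and the $C^4$ norm of $V_n$ are then at most $C_1^nR^{-n/16}$, with $C_1$ absolute. We fix $R>\max(4,C_1^{16})$, which gives (b). Finally,
$$S+\sum_i[A_i,A_i']=\sigma V+\sigma(1-\chi_0)(V_n-V)\longrightarrow\sigma V\qquad\text{in }C([0,T];C^4),$$
and Lemma \ref{average} gives (c).
\end{proof}

\subsection{Enlargement of the control domain}

For an open set $G\subset\Omega$, let
$$\cC(G)=\Big\{F\in C_c^\infty((0,T_1)\times G):\ \int_\Omega F(t,x)\,dx=0\ \text{ for all }t\Big\}.$$
Let $\cR(G)$ be the closure in $\cV$ of the final states $U(T)$ of the strong solutions of \eqref{abstract} with $F\in\cC(G)$. Mollification preserves zero means. By Proposition \ref{stab} without drift, we therefore get the same set $\cR(G)$ if we allow sources in $L^2$ with zero mean and compact support in $(0,T_1)\times G$.

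\begin{proposition}\label{enlarge}
The set $\cR(B)$ contains $U(T)$ for every strong solution $U$ of \eqref{abstract} whose source $F\in L^2(Q)$ vanishes for $t>T_1$.
\end{proposition}

\begin{proof}
If $\Theta\in\cW$ annihilates $\cC(\Omega)$, it is independent of $x$ for $t<T_1$. It then vanishes for $t<T_1$, by the boundary condition. By the Hahn--Banach theorem, $F$ is a limit in $\cW'$ of elements of $\cC(\Omega)$. Proposition \ref{stab} gives $U(T)\in\cR(\Omega)$. It remains to show that $\cR(\Omega)=\cR(B)$.

Consider the open sets $G$ with $B\subset G\subset\Omega$ and $\cR(G)=\cR(B)$. Sources have compact support, so the union of a chain of such sets is again one. Let $G$ be maximal, and assume that $G\ne\Omega$.

As $\Omega$ is connected, $\partial G$ meets $\Omega$. Take $x_1\in G$ close to a point of $\partial G\cap\Omega$, and let $x_2$ be a point of $\partial G$ nearest to $x_1$. We move the origin to $(x_1+x_2)/2$ and put $r=|x_1-x_2|/4$. Then $B(0,2r)$ and $B(x_1,r)$ lie in $G$. If $x_1$ is close enough, the ball $K=\overline B(0,(R+1)r)$ lies in $\Omega$ and does not contain $B$. We choose $\theta\in C_c^\infty(B\setminus K)$.

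Take $e\perp x_1$ and $V^r(x)=rV(x/r)$. On $B(0,3r)$, the flow of $V^r$ at time $\pi$ is the half-turn $O$ about $e$. It exchanges $B(x_1,r)$ and $B(x_2,r)$.

\emph{Step 1. If $X$ is a strong solution of \eqref{drift} with drift $\sigma V^r$, $\sigma\in C_c^\infty(0,T_1)$, and source $F\in\cC(G)$, then $X(T)\in\cR(G)$.}

Let $Y_n$ be the fields of Lemma \ref{multipole}, rescaled in the same way as $V$. Let $X_n$ solve \eqref{drift} with drift $Y_n$ and source $F-\cS(Y_n'')$. By (b), this source has the form $F_n+\cE_nX_n$, where $F_n\to F$ uniformly and $\cE_n$ tends to zero in norm on every Lebesgue space. By (c) and Proposition \ref{stab}, $X_n(T)\to X(T)$. By \eqref{change}, $X_n+(Y_n,0)$ solves \eqref{abstract} with source $F+\cS(Y_n')$. This source has zero mean and compact support in $(0,T_1)\times G$. Hence $X_n(T)\in\cR(G)$, and the claim follows.

\emph{Step 2. We have $\cR(G\cup B(x_2,r))=\cR(G)$.}

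Let $U$ be a strong solution of \eqref{abstract} with $F\in\cC(G\cup B(x_2,r))$. We use a partition of unity, and we correct the means with a function supported in $G\cap B(x_2,r)$. This gives $F=F^1+F^2$ with $F^1\in\cC(G)$ and $F^2=(f,g)\in\cC(B(x_2,r))$. Put
$$F^3=(Of\circ O,\ g\circ O)\in\cC(B(x_1,r)).$$
Divide $(0,T_1)$ into $n$ equal intervals. Choose $s_n,\mu_n\in C_c^\infty(0,T_1)$ such that $0\le s_n\le\pi$, the support of $s_n$ has measure at most $1/n$, and $\mu_n\ge0$ is supported in $\{s_n=\pi\}$ with integral $T_1/n$ on each interval.

We use the drifts $s_n'V^r$ and the sources $F_n=F^1+\mu_nF^3\in\cC(G)$. The flow at time $t$ is the flow of $V^r$ at time $s_n(t)$. So condition (i) of Proposition \ref{stab} holds with $Y=0$. As $f$ has zero mean, \eqref{adjoints} gives
$$\cT_n^*F_n=\cT_n^*F^1+\mu_nF^2.$$
The first term tends to $F^1$ in $L^2(Q)$, and the primitives of $(\mu_n-1)F^2$ tend to zero uniformly. Hence the corresponding solutions satisfy $X_n(T)\to U(T)$. By Step 1, $U(T)\in\cR(G)$.

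Since $x_2\notin G$, Step 2 contradicts the maximality of $G$.
\end{proof}

Now take any element of $E(0,T_1)$ which joins $U_0$ to $U_1$. For instance, glue with a cutoff in time the linear flow issued from $U_0$ and the time-reversed linear flow issued from $U_1$. Continue it without control on $(T_1,T)$. It solves \eqref{abstract} with some $F\in L^2(Q)$. By Proposition \ref{enlarge}, there is a strong solution $U$ of \eqref{abstract} with
\begin{equation}\label{two}
F=(f,g)\in\cC(B),\qquad\|U(T)-U_1\|_{H^1}<\varepsilon.
\end{equation}
It remains to approximate $U(T)$ with only one control. A control in $L^2$ with compact support in $(0,T_1)\times\cO$ is enough, since it can then be mollified.

\subsection{Control by the torque}\label{sec:torque}

As $f$ has zero mean, $f=\dv M$ with $M\in C_c^\infty((0,T_1)\times B)$. We separate the symmetric and skew-symmetric parts of $M$. For $\rho>0$ with $\rho\ge\max_{i,l}\|M_{il}\|_\infty$, this gives
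\begin{equation}\label{split}
\dv M=\rho\dv S+\curl\zeta_0,
\end{equation}
where $S$ is symmetric with entries in $[-1,1]$, and $\zeta_0$ is a linear function of $M$. We have
\begin{equation}\label{nash}
6I-S=\sum_i(8-2d-S_{ii})\,e_i\otimes e_i+\sum_{i<l}\sum_\pm\Big(1\mp\frac{S_{il}}2\Big)(e_i\pm e_l)\otimes(e_i\pm e_l),
\end{equation}
and all the coefficients are at least $1/2$. Write this identity as $\sum_jb_jw_j\otimes w_j$. Let $\chi\in C_c^\infty((0,T_1)\times B)$ equal $1$ on $\supp M$, and put $a_j=\chi\sqrt{2b_j}$. Then
$$\frac12\sum_ja_j^2\,w_j\otimes w_j=6\chi^2I-S.$$
Choose $\xi_j\in\R^d$ orthogonal to $w_j$, with distinct nonzero lengths, and put $\vartheta_j=k\,\xi_j\cdot x$. We define
\begin{equation}\label{wave}
\zeta^k=\sum_ja_j\re\Big(\frac{\mathrm i\,\xi_j\times w_j}{k|\xi_j|^2}e^{\mathrm i\vartheta_j}\Big),\qquad W^k=\curl\zeta^k=\sum_ja_j\re(w_je^{\mathrm i\vartheta_j})+O(k^{-1}).
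\end{equation}
As $k\to\infty$, $W^k\rightharpoonup0$ and $W^k\otimes W^k\rightharpoonup6\chi^2I-S$, weakly-$*$ in $L^\infty(Q)$.

Put $\Xi_k=(\rho^{1/2}W^k,0)$. Let $X_k$ solve \eqref{abstract} with source
$$(\curl\zeta_0,g)-\cN(\Xi_k,\Xi_k)-\cN(\Xi_k,X_k)-\cN(X_k,\Xi_k).$$
The last three terms are divergences, and $\Xi_k$ is bounded. Hence condition (ii) of Proposition \ref{stab} holds. When $X_k$ is replaced by $U$, this source tends to $(f,g)$ in $\cW'$, because gradients in the first component vanish in $\cW'$. Therefore $X_k(T)\to U(T)$.

Finally let $Z_k=\kappa^{-1}\big(\zeta_0+\rho^{1/2}(\partial_t-\nu_1\Delta)\zeta^k\big)$. The pair $X_k+\Xi_k+(0,Z_k)$ solves the first equation of \eqref{system} with $u=0$. It solves the second one with a torque compactly supported in $(0,T_1)\times B$. Its final state is $X_k(T)$. This proves Theorem \ref{Approx} for the torque.

\subsection{Control by the force}\label{sec:force}

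We now take $K=\overline B$ and $\theta\in C_c^\infty(\cO\setminus K)$. For drifts $A,A'$, put
$$\mathsf H(A,A')=(A\cdot\nabla)\curl A'-(A'\cdot\nabla)\curl A-\curl[A,A'].$$
Let $\Gamma$ be the linear span of the functions $(A''\cdot\nabla)\mathsf H(A,A')$, where $A,A',A''$ are drifts.

\emph{Reduction to $g\in\Gamma$.} Let $(\varphi,\psi)\in\cW$ annihilate $\{0\}\times\Gamma$, and let $Z=\mathsf H(A,A')$. Since $A''$ is an arbitrary drift, the field $\sum_i\psi_i\nabla Z_i$ is curl free in $B$. That is,
$$\sum_i\nabla\psi_i\times\nabla Z_i=0\qquad\text{in }(0,T_1)\times B.$$
On any compact subset we may take $A=(0,x_1^2/2,0)$ and $A'=(x_1,-x_2,0)$. Then $[A,A']=(0,-3x_1^2/2,0)$ and $Z=2x_1e_3$. Thus $\nabla\psi_3\times e_1=0$. By rotating the axes (about $e_3$ if $d=2$), we get $\nabla\psi=0$ in $(0,T_1)\times B$. So $\psi$ annihilates the zero-mean function $g$ of \eqref{two}. By the Hahn--Banach theorem and Proposition \ref{stab}, we may replace $g$ by an element of $\Gamma$ and keep the inequality in \eqref{two}.

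\emph{Realization of $g\in\Gamma$.} To a drift $Y$ we associate the field $Y^\sharp=(Y,\curl Y)$ on $\R^d\times\R^{2d-3}$, independent of the second variable. Its flow is
$$(x,w)\mapsto\Big(\Psi_t(x),\ w+\int_0^t\curl Y(s,\Psi_s(x))\,ds\Big).$$
Let $\mathfrak g_1$ be the space of these fields, and let $\mathfrak g_{i+1}$ be spanned by $\mathfrak g_i$ and $[\mathfrak g_i,\mathfrak g_i]$. These spaces are stable under multiplication by smooth functions of time. By Lemma \ref{average}, the flow of an element of $\mathfrak g_{i+1}$ is a limit in $C([0,T];C^3)$ of flows of elements of $\mathfrak g_i$. Now
$$[A^\sharp,(A')^\sharp]-[A,A']^\sharp=(0,\mathsf H(A,A')),\qquad[(A'')^\sharp,(0,Z)]=(0,(A''\cdot\nabla)Z).$$
Hence $(0,g/\kappa)\in\mathfrak g_3$. There are therefore drifts $Y_n$ such that $\Psi^n\to\mathrm{id}$ in $C([0,T];C^3)$ and
$$\kappa\int_0^t\curl Y_n(s,\Psi^n_s(x))\,ds\longrightarrow\int_0^tg(s,x)\,ds\qquad\text{uniformly}.$$
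Put $F_n=(f,\kappa\curl Y_n)$. By \eqref{adjoints}, $\cT_n^*F_n\to(f,g)$ in $\cW'$. The solutions $X_n$ of \eqref{drift} with drift $Y_n$ and source $F_n$ thus satisfy $X_n(T)\to U(T)$. By \eqref{change}, $X_n+(Y_n,0)$ solves \eqref{abstract} with source $F_n+\cS(Y_n)$. The second component of this source is zero, and the first has compact support in $(0,T_1)\times\cO$. This completes the proof of Theorem \ref{Approx}. \qed

\section{Proof of Theorems \ref{Torque} and \ref{Force}}\label{sec:exact}

Let $I=(t_0,t_1)\subset(T/2,T)$ have length $h\le h_0$, where we may assume $h_0\le\min(1,T/4)$. We choose two cutoff functions. The first is $\chi_1\in C_c^\infty((t_0+h/8,t_0+5h/8)\times B_1)$, equal to $1$ on $(t_0+h/4,t_0+h/2)\times B_0$. The second is $\chi\in C_c^\infty(I\times B)$, equal to $1$ on $\supp\chi_1$. Their derivatives of order $j$ are $O(h^{-j})$. The constants below do not depend on $I$.

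\subsection{Controllability of a linear problem}

\begin{lemma}\label{linear}
Let $m\ge1$ be an integer. There is $C>0$ such that, for every $X_0\in\cV$ and $\delta\in(0,1)$, one can find a pair of matrix fields $M=(M_1,M_2)$, supported in $\supp\chi_1$, for which the solution of $\cL X\equiv\dv M$, $X(t_0)=X_0$, satisfies
$$\|X(t_1)\|_{H^1}\le\delta\|X_0\|_{H^1},\qquad\|M\|_{C^m}\le e^{C/h^4}\delta^{-1}\|X_0\|_{H^1}.$$
\end{lemma}

\begin{proof}
Let $m'=m+3$, so that $H^{m'}(\R^{1+d})\subset C^m$. Let $\Phi$ solve \eqref{adjoint} with $\Phi(t_1)\in\cV$. By Lemma \ref{classical}(c), $\|\chi_1\nabla\Phi\|_{H^{m'}}\le Ch^{-C}\|\Phi(t_1)\|_{\cV'}$. We apply Proposition \ref{obs} on $(t_0+h/4,t_0+h/2)$, and we interpolate $L^2$ between $H^{-m'}$ and $H^{m'}$:
$$\|\Phi(t_0)\|_{L^2}\le e^{C/h^4}\|\chi_1\nabla\Phi\|_{L^2}\le e^{C'/h^4}\delta^{-1}\|\chi_1\nabla\Phi\|_{H^{-m'}}+\delta\|\Phi(t_1)\|_{\cV'}.$$
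By the Hahn--Banach theorem, there are $M'\in H^{m'}$ and $X_1\in\cV$ such that, for all these $\Phi$,
$$\langle X_0,\Phi(t_0)\rangle=\int_I\langle M',\chi_1\nabla\Phi\rangle+\langle X_1,\Phi(t_1)\rangle.$$
Their norms are at most $e^{C'/h^4}\delta^{-1}\|X_0\|_{L^2}$ and $\delta\|X_0\|_{L^2}$ respectively. For $M=\chi_1M'$, this identity means that $X(t_1)=X_1$.
\end{proof}

\subsection{Elimination of one control}\label{sec:elim}

\begin{lemma}\label{replace}
There are an integer $m$ and $C>0$ with the following property. Let $M$ be supported in $\supp\chi_1$, with $\|M\|_{C^m}\le\rho\le1$. Then there are $\Xi=(W,Z)$ of class $C^2$, with $\dv W=0$, and a continuous $F$, both compactly supported in $I\times B$, such that
$$\cL\Xi+\cN(\Xi,\Xi)+\dv M\equiv F+F',$$
$$\|\Xi\|_{E(I)}+\|F\|_{L^\infty}\le Ch^{-C}\rho^{1/5},\qquad\|F'\|_{L^\infty}\le Ch^{-C}\rho^{11/10}.$$
One can take $F=(0,v)$, and one can also take $F=(u,0)$.
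\end{lemma}

\begin{proof}
Let $k=\rho^{-1/10}$. In this proof $O(\cdot)$ allows a factor $Ch^{-C}$. A \emph{wave of order $j$} is a sum of a bounded number of terms
$$k^j\re(a\,e^{\mathrm i\vartheta}),\qquad\vartheta=k\,\xi\cdot x+k^2\tau t .$$
Here $(\tau,\xi)$ belongs to a fixed finite set with $\xi\neq0$. The amplitude $a$ may depend on $k$, is supported in $\supp\chi$, and is $O(1)$ together with its derivatives. We only use a fixed number of these derivatives, and this determines $m$.

Consider the operators $\Delta$ and $\mathcal M=\partial_t+L+\overline y\cdot\nabla$. Up to terms of lower order in $k$, they multiply an amplitude by $-k^2|\xi|^2$ and by $k^2(\mathrm i\tau+\nu_2|\xi|^2+\nu_3\,\xi\otimes\xi)$. Both factors are invertible. By solving for the amplitudes order by order, in finitely many steps, we obtain:
\begin{itemize}
\item[$(*)$] up to $O(k^{-6})$, a wave of order $j$ is the image under $\Delta$ of a wave of order $j-2$, and the same holds for $\mathcal M$.
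\end{itemize}

\emph{The torque.} We apply \eqref{split}--\eqref{wave} to $M_1$, with the present $\rho$ and $\chi$, and we put $W=\rho^{1/2}W^k$. The field $W^k$ is a wave of order $0$. Since the $|\xi_j|$ are distinct, $W^k\otimes W^k$ is the sum of $6\chi^2I-S$, of a wave of order $0$, and of a term which is $O(k^{-1})$ in $C^1$. Hence the first component of $\cL\Xi+\cN(\Xi,\Xi)+\dv M$ equals
$$\rho^{1/2}w+6\rho\nabla(\chi^2)+\curl(\zeta_0-\kappa Z)+O(\rho/k),$$
where $w$ is a wave of order $2$ which does not depend on $Z$. By $(*)$,
$$w=\nabla\dv w'-\curl\curl w'+O(k^{-6})$$
for a wave $w'$ of order $0$. We take $\kappa Z=\zeta_0-\rho^{1/2}\curl w'$. Up to a gradient, the first component is then $O(\rho/k+\rho^{1/2}k^{-6})=O(\rho^{11/10})$. We call $v$ the second component. Both $v$ and $\|\Xi\|_{E(I)}$ are $O(\rho^{1/2}k^3)=O(\rho^{1/5})$.

\emph{The force.} Let $\xi\in\R^d\setminus\{0\}$, $\tau\in\R$ and $w\in\mathbb C^d$, with $w\cdot\xi=0$. Put
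$$z=\frac{\kappa\,\mathrm i\,\xi\times w}{\mathrm i\tau+\nu_2|\xi|^2},\qquad N(\tau,\xi,w)=\frac12\re(z\otimes\overline w),$$
where the bar denotes complex conjugation. We claim that these matrices span $\R^{2d-3}\otimes\R^d$. If $w$ is real and $\tau\ne0$, then $N$ is a nonzero multiple of $(\xi\times w)\otimes w$. This proves the claim if $d=2$. If $d=3$, it gives all the $w'\otimes w$ with $w'\perp w$, which span the traceless matrices. For the last direction we take $\tau=0$ and a circularly polarized $w\ne0$, with $\mathrm i\,\xi\times w=|\xi|w$. Then $N$ has trace $\kappa|w|^2/(2\nu_2|\xi|)\ne0$, and the claim is proved.

We also have $N(\tau,-\xi,w)=-N(\tau,\xi,w)$, and $N(c^2\tau,c\xi,c^{1/2}w)=N(\tau,\xi,w)$ for $c>0$. So there are triples $(\tau_j,\xi_j,w_j)$, with distinct $|\xi_j|$, whose matrices $N_j$ consist of a basis and of its opposite. If $b$ is a coordinate of $-M_2/\rho$ in this basis, then $b=(\frac{\chi+b}2)^2-(\frac{\chi-b}2)^2$. This provides real amplitudes $a_j$ with
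$$\rho\sum_ja_j^2N_j=-M_2 .$$
Let $W^1=kW^k$, where $W^k$ is given by \eqref{wave} with these data and with $\vartheta_j=k\xi_j\cdot x+k^2\tau_jt$. This is a divergence-free wave of order $1$. By $(*)$ there is a wave $Z^1$ of order $0$ such that
$$\mathcal MZ^1=\kappa\curl W^1-(W^1\cdot\nabla)\overline\omega+O(k^{-6}).$$
Since $\xi_j\times w_j$ is orthogonal to $\xi_j$, the leading part of $Z^1$ is $\sum_ja_j\re(z_je^{\mathrm i\vartheta_j})$. Consequently $Z^1\otimes W^1$ is the sum of $-kM_2/\rho$, of a wave $w''$ of order $1$, and of a term which is $O(1)$ in $C^1$. By $(*)$ again, there is a wave $Z^2$ of order $0$ with $\mathcal MZ^2=-\dv w''+O(k^{-6})$. We set
$$W=(\rho/k)^{1/2}W^1,\qquad Z=(\rho/k)^{1/2}Z^1+(\rho/k)Z^2.$$
The second component of $\cL\Xi+\cN(\Xi,\Xi)+\dv M$ is
$$\mathcal MZ+(W\cdot\nabla)\overline\omega-\kappa\curl W+\dv(Z\otimes W+M_2)=O\big(\rho^{1/2}k^{-6}+\rho/k+(\rho/k)^{3/2}k^2\big)=O(\rho^{11/10}).$$
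We call $u$ the first component. Both $u$ and $\|\Xi\|_{E(I)}$ are $O(\rho^{1/2}k^{5/2})=O(\rho^{1/4})$.
\end{proof}

\subsection{Controllability of the nonlinear problem}

We fix one of the two types of control.

\begin{proposition}\label{step}
There is $C_*>0$ with the following property. Let $X_0\in\cV$ satisfy $r=\|X_0\|_{H^1}\le e^{-C_*/h^4}$. Then there are a continuous control $F$ of the chosen type, compactly supported in $I\times B$, and a strong solution of \eqref{abstract} on $I$ with $U(t_0)=\overline U(t_0)+X_0$, such that
$$\|U(t_1)-\overline U(t_1)\|_{H^1}\le e^{C_*/h^4}r^{26/25},\qquad\|U-\overline U\|_{E(I)}+\|F\|_{L^\infty}\le e^{C_*/h^4}r^{1/6}.$$
\end{proposition}

\begin{proof}
We may assume $r>0$. Let $m$ be as in Lemma \ref{replace}, and let $X,M$ be given by Lemma \ref{linear} with $\delta=r^{1/25}$. Then $\|M\|_{C^m}\le\rho:=e^{C/h^4}r^{24/25}$ and $\|X\|_{E(I)}\lesssim\rho$. If $C_*$ is large, then $\rho\le1$, and Lemma \ref{replace} provides $\Xi$, $F$ and $F'$.

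We look for $U=\overline U+X+\Xi+X'$ with $X'(t_0)=0$. The equation for $X'$ is
$$\cL X'+\cN(X+\Xi,X')+\cN(X',X+\Xi)+\cN(X',X')\equiv-F'-\cN(X,X)-\cN(X,\Xi)-\cN(\Xi,X).$$
The map $\cN$ is bounded from $E(I)\times E(I)$ into $L^2(I\times\Omega)$, uniformly in $I$. The right-hand side therefore has norm at most $Ch^{-C}\rho^{11/10}$. For $C_*$ large, this quantity and $\|X+\Xi\|_{E(I)}$ are as small as we wish. Lemma \ref{classical}(c) and the contraction principle give a solution with $\|X'\|_{E(I)}\le Ch^{-C}\rho^{11/10}$.

Finally $\Xi(t_1)=0$ and $\|X(t_1)\|_{H^1}\le r^{26/25}$. Both estimates follow, because $\frac{24}{25}\cdot\frac{11}{10}>\frac{26}{25}$ and $\frac{24}{25}\cdot\frac15>\frac16$.
\end{proof}

We can now prove Theorems \ref{Torque} and \ref{Force}. Put
$$h_n=\frac{h_0}{(n+1)^2},\qquad\tau_0=\frac T2,\qquad\tau_{n+1}=\tau_n+h_n .$$
The times $\tau_n$ increase to a limit $T'<T$. Let $\Lambda_n=\Lambda(51/50)^n$, with $\Lambda$ so large that $C_*/h_n^4\le\Lambda_n/50$ for every $n\ge0$.

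By Theorem \ref{Approx} on $(0,T/2)$, a control of the chosen type brings the state within $e^{-\Lambda_0}$ of $\overline U(\tau_0)$ in $H^1$. Assume that $\|U(\tau_n)-\overline U(\tau_n)\|_{H^1}\le e^{-\Lambda_n}$. Proposition \ref{step} applies on $(\tau_n,\tau_{n+1})$ and gives
$$\|U(\tau_{n+1})-\overline U(\tau_{n+1})\|_{H^1}\le\exp\Big(\frac{\Lambda_n}{50}-\frac{26}{25}\Lambda_n\Big)=e^{-\Lambda_{n+1}}.$$
On this interval, the supremum of the control and the norm of $U-\overline U$ in $E$ are at most $e^{-\Lambda_n/7}$. These bounds are summable. Hence $U$ is strong on $(0,T')$, $U(T')=\overline U(T')$, and the control tends to zero uniformly as $t\to T'$. We extend the control by zero and $U$ by $\overline U$. This concludes the proof of both theorems. \qed

\appendix
\section{Standard estimates}

The first lemma is obtained by the energy method, exactly as for the Navier--Stokes equations (see \cite{L,T}).

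\begin{lemma}\label{classical}
\begin{itemize}
\item[(a)] For $U_0\in\cV$ and $F\in L^2(Q)$, equation \eqref{abstract} has a unique maximal strong solution. It can be continued as long as its $L^6$ norm in space and time stays bounded. This remains true after adding a linear term which is bounded from $H^1$ to $L^2$ uniformly in time. Uncontrolled strong solutions of \eqref{abstract} are smooth up to $\partial\Omega$ after the initial time.
\item[(b)] If $U_n$ and $U$ are uncontrolled strong solutions on $(T_1,T)$ and $U_n\to U$ in $L^6((T_1,T)\times\Omega)$, then $U_n(T)\to U(T)$ in $\cV$.
\item[(c)] Let $I=(t_0,t_1)\subset(T/2,T)$. The solution of $\cL X\equiv F$ satisfies
$$\|X\|_{E(I)}\le C(\|X(t_0)\|_{H^1}+\|F\|_{L^2(I\times\Omega)}).$$
The solutions of \eqref{adjoint} are smooth for $t<t_1$. They satisfy $\|\Phi\|_{L^2(I\times\Omega)}\le C\|\Phi(t_1)\|_{\cV'}$ and
\begin{equation}\label{smoothing}
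\|\Phi(t)\|_{H^{i+j}}\le C_j\,\delta^{-j/2}\|\Phi(t+\delta)\|_{H^i},\qquad i\in\{0,1\},\quad j\ge0,\quad t_0\le t<t+\delta\le t_1.
\end{equation}
The constants do not depend on $I$.
\end{itemize}
\end{lemma}

Let us recall the reasons. The continuation criterion comes from $\|\cN(U,U')\|_{L^2}\lesssim\|U\|_{L^6}\|U'\|_{H^1}^{1/2}\|U'\|_{H^2}^{1/2}$. In (b), the difference $e=U_n-U$ satisfies, for an equivalent norm on $\cV$,
$$\frac d{dt}\|e\|_{L^2}^2+c\|e\|_{\cV}^2\lesssim(1+\|U\|_{L^6}^4)\|e\|_{L^2}^2,\qquad\frac d{dt}\|e\|_{\cV}^2\lesssim(1+\|U_n\|_{L^6}^4+\|U\|_{H^2}^2)\|e\|_{\cV}^2.$$
One applies Gronwall's lemma to each inequality in turn, and averages over the initial time. In (c), the bound involving $\cV'$ is dual to the first estimate. Inequality \eqref{smoothing} follows from energy estimates for the time derivatives and from elliptic regularity.

We also use two results on maximal regularity. Part (a) is in \cite{GS} for the Stokes system. The other statements are special cases of the results of \cite{DK}.

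\begin{lemma}\label{Lq}
Let $1<q<\infty$.
\begin{itemize}
\item[(a)] For a source in $L^q(Q)$ and zero initial and boundary data, the Stokes system and the system $\partial_t+L$ have a unique solution in $L^q(0,T;W^{2,q})\cap W^{1,q}(0,T;L^q)$. It depends boundedly on the source.
\item[(b)] Consider a second order parabolic system on $(0,T)\times\R^d$, in nondivergence form, with bounded measurable coefficients. Assume that the leading coefficients satisfy the Legendre--Hadamard condition and are Lipschitz in $x$, uniformly in $t$. Then every solution in the above class with zero initial value satisfies the same bound. The constant depends only on $d$, $q$, $T$, the size of the system, the ellipticity constant and these bounds on the coefficients.
\end{itemize}
\end{lemma}

Next comes the Carleman inequality of \cite{FI}. We include the computation because we need the boundary terms and the dependence on $h$.

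\begin{lemma}\label{carleman}
Let $\epsilon_0>0$. There are $\lambda,h_0,C>0$ such that, with the weights \eqref{weights}, for $h\le h_0$, $0\le\epsilon\le\epsilon_0$ and $z\in C^\infty(\overline I\times\overline\Omega)$,
\begin{align*}
\iint_{I\times\Omega}e^{-2s\alpha}(s^3z^2+s|\nabla z|^2)\le{}&C\iint_{I\times\Omega}e^{-2s\alpha}|\epsilon z_t+\Delta z|^2+C\iint_{I\times B_0}z^2\\
&+C\iint_{I\times\partial\Omega}e^{-2s\alpha^*}\big(s|\nabla_{\rm tan}z|^2+\epsilon^2s^{-1}z_t^2\big).
\end{align*}
\end{lemma}

\begin{proof}
Put $\xi=e^{\lambda\eta}$, $w=e^{-s\alpha}z$ and $b=s^2|\nabla\xi|^2+\epsilon s'\alpha$. Then $e^{-s\alpha}(\epsilon z_t+\Delta z)=P_1+P_2$, where
$$P_1=\Delta w+bw,\qquad P_2=\epsilon w_t-2s\nabla\xi\cdot\nabla w-s\Delta\xi\,w.$$
We integrate by parts, using $\nabla\xi=-|\nabla\xi|n$ on $\partial\Omega$:
\begin{align*}
\iint P_1P_2={}&\iint\Big(2sD^2\xi(\nabla w,\nabla w)+2s^3D^2\xi(\nabla\xi,\nabla\xi)w^2+O_\lambda\big(s|w||\nabla w|+s^{9/4}w^2\big)\Big)\\
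&+\iint_{I\times\partial\Omega}\Big(s|\nabla\xi|\big((\partial_nw)^2-|\nabla_{\rm tan}w|^2+bw^2\big)+(\epsilon w_t-s\Delta\xi\,w)\partial_nw\Big).
\end{align*}
Since $D^2\xi=\lambda^2\xi\,\nabla\eta\otimes\nabla\eta+\lambda\xi D^2\eta$, the sum of the first two interior terms is at least
$$-C\lambda s\xi|\nabla w|^2+(2\lambda^4|\nabla\eta|^4-C\lambda^3)s^3\xi^3w^2,$$
with $C$ independent of $\lambda$. On the other hand, multiplying $P_1$ by $\lambda s\xi w$ gives
$$\iint\lambda s\xi|\nabla w|^2\le C\iint\lambda^3s^3\xi^3w^2+C_\lambda\iint\big(s|w|(|P_1|+|\nabla w|)+s^{9/4}w^2\big)+C_\lambda\iint_{I\times\partial\Omega}s|w\,\partial_nw|.$$
We combine these relations with $|P_1+P_2|^2\ge P_1^2+2P_1P_2$. We fix $\lambda$ so that $\lambda^4|\nabla\eta|^4$ dominates the terms in $\lambda^3$ outside $B_0$. Since $s\ge h^{-4}$, the remaining interior errors are absorbed for small $h$.

On $\partial\Omega$ we have $w_t=e^{-s\alpha^*}z_t-s'\alpha^*w$. The positive terms $s(\partial_nw)^2$ and $s^3w^2$ absorb all the boundary terms except the two in the statement. Finally $s^3e^{-2s\alpha}$ is bounded, which gives the form of the local term.
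\end{proof}

The last lemma is the classical averaging principle for Lie brackets (see \cite{KJ}), with a polynomial condition on the frequency.

\begin{lemma}\label{average}
There is an absolute integer $a$ with the following property. Let $S$ and $A_i,A_i'$ $(1\le i\le J)$ be smooth vector fields on $[0,T]\times\R^p$ which vanish near $t=0$. Let $M\ge2$ bound $J$ and their $C^6$ norms. Let all these data and $N>0$ depend on an index $n$, with
$$M^a/N\to0,\qquad S+\sum_i[A_i,A_i']\to\overline Y\quad\text{in }C([0,T];C^4).$$
Then the flow of $S+\sum_i\sqrt{2iN}(\cos(iNt)A_i+\sin(iNt)A_i')$ tends to the flow of $\overline Y$ in $C([0,T];C^3)$.
\end{lemma}

\begin{proof}
Write the field as $S+N^{1/2}Z_0(t,Nt,x)$, where $Z_0$ is $2\pi$-periodic in its second argument. Let $Z_1$ be the primitive of $Z_0$ in this argument with zero mean. The mean of $(Z_1\cdot\nabla)Z_0$ is $\sum_i[A_i,A_i']$. Let $Z_2$ be the zero-mean primitive of $(Z_1\cdot\nabla)Z_0-\sum_i[A_i,A_i']$. We change variables by
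$$x=x'+N^{-1/2}Z_1(t,Nt,x')+N^{-1}Z_2(t,Nt,x').$$
This map is the identity at $t=0$. It differs from the identity by $O(M^{a'}N^{-1/2})$ in $C^5$, for an absolute integer $a'$. By Taylor's formula the terms of order $N^{1/2}$ cancel, and so do the oscillating terms of order $1$. After increasing $a'$, the equation becomes
$$\dot x'=\Big(S+\sum_i[A_i,A_i']\Big)(t,x')+O(M^{a'}N^{-1/2}),$$
with the remainder measured in $C([0,T];C^4)$. We take $a=2a'$ and use the continuous dependence of a flow on its vector field.
\end{proof}

\end{document}
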